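# Optimal Rates for Stochastic Gradient Descent with a Random Bias under Local Geometry, with Application to Data-Driven LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Weissmann, Staudigl and Iannelli analyzed stochastic gradient descent (SGD) for objectives that are smooth and gradient dominated on a sublevel set, with an oracle whose random bias has mean size $O(i^{-\beta})$ at iteration $i$. For step sizes of order $i^{-\kappa}$, $\kappa<1$, they bounded the expected optimality gap on an event of prescribed probability by $O(i^{-\min\{\kappa,\beta\}})$. We determine all rates of this kind: a non-increasing sequence can be guaranteed if and only if it passes an explicit test. Under their hypotheses, the critical exponent is $\min\{\kappa,\kappa+2\beta-1\}$. With step sizes of order $1/i$, the gap is $O(i^{-1}+i^{-2\beta}\log^{1+\epsilon}i)$, so the bias acts through its square although only its first moment is controlled. No first-order algorithm can guarantee a rate that this method misses; in particular, $\epsilon=0$ is impossible for $\beta\le1/2$. We also characterize the almost sure rates of SGD and cover every bias moment $p\in[1,2)$. For the linear quadratic regulator (LQR), we remove the excitation assumption from the analysis of the indirect policy gradient method and improve its gap after $s$ samples from $O(s^{-1/2})$ to $O(s^{-1})$.

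## 1. Introduction

When a gradient is computed from a model fitted to past data, its error does not average out over the iterations. Given the past, this error is a bias. It is random, it persists for many steps, and often one only knows that it is small on average. This paper determines how much such a bias costs.

### Policy gradient for the LQR from data

The LQR cost is gradient dominated and smooth on its sublevel sets [2], and infinite at gains that do not stabilize the system. Song et al. [1] treat two data-driven policy gradient methods as biased SGD. After $s$ samples, they obtain a gap of $O(s^{-1/2})$ for an indirect method based on least squares and $O(s^{-1/6})$ for a direct zeroth-order method. The first result assumes persistency of excitation, whose verification for on-policy data is left open. The order $1/s$ is known for other methods, including certainty equivalence [3] and stochastic policy gradient with a different estimator [4].

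### SGD with biased oracles and local assumptions

The closest work is [1, Theorem 3.5], which extends a confinement argument of [5] to a bias that decays only in mean. Most other results control the bias more strongly. Karandikar and Vidyasagar [6] assume a deterministic envelope. Bounds in which the bias enters quadratically are known under global assumptions when the *squared* bias is controlled [7, 8]. These do not improve on [1], where the squared bias may itself have mean of order $i^{-\beta}$. Recent work on gradient dominated objectives treats growing martingale noise [9] and Markovian noise [10].

On bounded trajectories, Tadić [11] proves almost sure rates that are quadratic in a weighted sum of the errors. For $\kappa<1$, his theorem already yields the almost sure exponent in the table below when that exponent exceeds $2(1-\kappa)$. It gives no bound in expectation. We know of no earlier lower bound for the oracle model of [1].

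### Contributions

Theorems 3.5 and 3.7 give necessary and sufficient conditions for a rate to hold, in expectation on an event of prescribed probability or almost surely. In the model of [1], the suprema of the guaranteed exponents compare as follows.

| Guarantee | [1, Theorem 3.5] | This paper (sharp) |
|---|---|---|
| In expectation on an event | $\min\{\kappa,\beta\}$ | $\min\{\kappa,\ \kappa+2\beta-1\}$ |
| Almost surely | $\min\{2\kappa-1,\ \kappa+\beta-1\}$ | $\min\{2\kappa-1,\ 2(\kappa+\beta-1)\}$ |
| Either, optimized over $\kappa$ | $\min\{1,\beta\}$ | $\min\{1,2\beta\}$ |

Since [1] requires $\kappa+\beta>1$, the first two rows improve strictly whenever $\beta<\kappa$. We also admit $\kappa=1$, for which the lower bound in expectation holds against all first-order algorithms. Theorem 3.6 gives explicit constants at every iteration, and Section 4 treats the LQR.

The main tool is a pathwise splitting of the square root of the gap into a transient, a moving average of the bias, and a noise term whose bound does not involve the bias. Taking square roots so that errors enter linearly is familiar from deterministic inexact methods for convex problems [12]. Our splitting requires no convexity and retains the cancellation of the martingale noise. We prove Theorem 3.5 where it is stated and the remaining results in the appendices.

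### Notations

We write $\mathcal X$ for a finite-dimensional Euclidean space, $\|Z\|_{L^p}:=(\mathbb E\|Z\|^p)^{1/p}$, and $t_+:=\max\{t,0\}$. Matrices carry the Frobenius norm. The letter $c$ denotes a positive constant that may change between occurrences and does not depend on the iteration or block index. A *rate* is a positive non-increasing sequence $\{\rho_i\}_{i\ge0}$.

## 2. Preliminaries

Let $f:\mathcal X\to\mathbb R\cup\{+\infty\}$ be continuously differentiable on its domain, with a global minimizer $X^*$. Fix a deterministic point $X_0$ and a finite level $J_0>f(X_0)$. Set
$$\mathcal S(J_0):=\{X:f(X)\le J_0\},\qquad D(X):=f(X)-f(X^*),\qquad \bar D:=J_0-f(X^*).$$

**Assumption 2.1 (Local Geometry).** There are $\mu,L>0$ and $r\in(0,\infty]$ such that, for all $X\in\mathcal S(J_0)$ and $\|u\|\le r$,
$$D(X)\le\mu\|\nabla f(X)\|^2,\qquad f(X+u)\le f(X)+\langle\nabla f(X),u\rangle+\tfrac L2\|u\|^2 .$$

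This follows from [1, Definitions 2.2 and 2.3] with the constants evaluated at $J_0$. We do not need their separate bound on the gradient. We use throughout
$$\Lambda:=\max\{L,2\bar D/r^2\},\qquad \Gamma:=4\mu\sqrt\Lambda,\qquad \eta_{\max}:=\min\{\mu,1/(2\Lambda)\}.$$

### 2.1. Stochastic Gradient Descent

Given deterministic step sizes $\eta_i>0$ and oracle outputs $\hat g_i$, the iteration is
$$X_{i+1}=X_i-\eta_i\hat g_i,\qquad i\ge0 .$$
We abbreviate $D_i:=D(X_i)$ and $a_i:=\eta_i/(4\mu)$, so that $\Gamma a_i=\sqrt\Lambda\,\eta_i$.

## 3. Convergence Analysis of SGD with a Random Bias

### 3.1. Oracle Model

Let $\{\mathcal F_i\}$ be a filtration for which $\hat g_i$ is $\mathcal F_{i+1}$-measurable.

**Assumption 3.1 (Oracle with Random Bias).** There are $p\in[1,2]$, $\sigma\ge0$ and numbers $\bar\Delta_i$ such that, on $\{X_i\in\mathcal S(J_0)\}$,
$$\hat g_i=\nabla f(X_i)+\Delta_i+W_i,\qquad \mathbb E[W_i\mid\mathcal F_i]=0,\qquad \mathbb E[\|W_i\|^2\mid\mathcal F_i]\le\sigma^2,$$
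where $\Delta_i$ is $\mathcal F_i$-measurable and $\|\Delta_i\mathbf 1_{\{X_i\in\mathcal S(J_0)\}}\|_{L^p}\le\bar\Delta_i$.

The oracle of [1, Assumption 3.1] satisfies this with $p=1$, $\bar\Delta_i=\Delta_0(i+1)^{-\beta}$, and $\sigma^2$ equal to its second-moment bound.

### 3.2. Upper Bounds

We use the confinement events of [1]:
$$F_i:=\{X_k\in\mathcal S(J_0)\text{ and }\|X_k-X_{k-1}\|\le r\text{ for }1\le k\le i\},\qquad F:=\textstyle\bigcap_iF_i .$$
The first lemma bounds $\sqrt D$ after one step by the norm of an affine function of that step.

**Lemma 3.2 (Affine Majorant).** Let Assumption 2.1 hold, $X\in\mathcal S(J_0)$ and $G:=\nabla f(X)$. Then
$$z_X(u):=\Big(\sqrt\Lambda\,u+\frac{G}{2\sqrt\Lambda},\ \sqrt{D(X)-\frac{\|G\|^2}{4\Lambda}}\Big)\in\mathcal X\times\mathbb R$$
is well defined, and:

1. $\|z_X(u)\|^2\ge D(X+u)$ if $\|u\|\le r$, and $\|z_X(u)\|^2>\bar D$ if $\|u\|>r$;
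2. $\|z_X(-\eta G)\|\le(1-\frac{\eta}{4\mu})\sqrt{D(X)}$ for $0<\eta\le\eta_{\max}$.

Suppose that $\eta_i\le\eta_{\max}$ for $i\ge i_0$. Let $T_{i_0}:=\sqrt{D_0}$ if $i_0=0$ and $T_{i_0}:=\sqrt{\bar D}$ otherwise. Let $Y_{i_0}:=0$, and define
$$T_{i+1}:=(1-a_i)T_i,\qquad Y_{i+1}:=(1-a_i)Y_i+a_i\Gamma\|\Delta_i\|\mathbf 1_{F_i}.\tag{3.1}$$

**Lemma 3.3 (Splitting).** Under Assumptions 2.1 and 3.1, there is a non-negative adapted process $\{N_i\}$ with $N_{i_0}=0$ such that, for $i\ge i_0$,
$$\sqrt{D_i}\le T_i+Y_i+\sqrt{N_i}\quad\text{on }F_i,\tag{3.2}$$
$$\mathbb E[N_{i+1}\mid\mathcal F_i]\le(1-a_i)^2N_i+\Gamma^2\sigma^2a_i^2 .\tag{3.3}$$
Moreover, $T_{i+1}+Y_{i+1}+\sqrt{N_{i+1}}>\sqrt{\bar D}$ on $F_i\setminus F_{i+1}$.

By (3.3), $N_i+\Gamma^2\sigma^2\sum_{l=i}^{n-1}a_l^2$ is a non-negative supermartingale for $i\le n$. Its maximal inequality gives
$$\mathbb P\Big(\max_{k\le i\le n}N_i>t\Big)\le\frac1t\Big(\mathbb EN_k+\Gamma^2\sigma^2\sum_{l=k}^{n-1}a_l^2\Big).\tag{3.4}$$

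**Lemma 3.4 (Confinement).** Let Assumptions 2.1 and 3.1 hold with $\eta_i\le\eta_{\max}$ for all $i$, and put $\omega:=(\sqrt{\bar D}-\sqrt{D_0})/2$. Then
$$\mathbb P(F^c)\le\sum_{i\ge0}\Big[\Big(\frac{\Gamma\sigma a_i}{\omega}\Big)^2+a_i\Big(\frac{\Gamma\bar\Delta_i}{\omega}\Big)^p\Big].\tag{3.5}$$
If $\sigma=0$ and $\|\Delta_i\|\le\omega/\Gamma$ on $F_i$ for all $i$, then $\mathbb P(F)=1$.

For the rest of this section, let $\bar\Delta_i=\Delta_0(i+1)^{-\beta}$ with $\Delta_0,\beta>0$. We consider step sizes that satisfy, for some $0<\underline\eta\le\bar\eta$,
$$\begin{gathered}\underline\eta(i+1)^{-\kappa}\le\eta_i\le\bar\eta(i+1)^{-\kappa},\qquad \kappa\in(\tfrac12,1],\qquad\kappa+p\beta>1,\\ \liminf_{i}\,i\eta_i>4\mu\max\{1,\beta\}.\end{gathered}\tag{3.6}$$
The last condition is automatic for $\kappa<1$. The bound (3.5) can be made arbitrarily small: for $\kappa<1$, take $\bar\eta$ small, and for $\kappa=1$, take $\eta_i=8\mu\max\{1,\beta\}/(i+m+1)$ with $m$ large.

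For $p\in[1,2)$ and a rate $\rho$, the two tests are
$$\inf_i(i+1)^\kappa\rho_i>0\quad\text{and}\quad\sum_i\frac1{(i+1)^{\kappa}}\Big(\frac{\bar\Delta_i^2}{\rho_i}\Big)^{\frac p{2-p}}<\infty,\tag{M$_\kappa$}$$
$$\sum_i\frac1{(i+1)^{2\kappa}\rho_i}<\infty\quad\text{and}\quad\sum_i\frac1{(i+1)^{\kappa}}\Big(\frac{\bar\Delta_i^2}{\rho_i}\Big)^{\frac p2}<\infty.\tag{A$_\kappa$}$$
In each test, the first condition concerns the noise and the second the bias.

**Theorem 3.5.** Let Assumptions 2.1 and 3.1 hold with $p\in[1,2)$, let the step sizes satisfy (3.6), and let $\rho$ be a rate.

1. If (M$_\kappa$) holds, there is a constant $c$ such that, for every $\delta\in(0,1)$, some event $E\subseteq F$ satisfies $\mathbb P(F\setminus E)\le\delta$ and
$$\mathbb E\big[(f(X_i)-f(X^*))\mathbf 1_E\big]\le c\,\delta^{1-2/p}\rho_i\qquad\text{for all }i\ge0 .$$
2. If (A$_\kappa$) holds, then $(f(X_i)-f(X^*))\mathbf 1_F=o(\rho_i)$ almost surely.

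*Proof. Step 0 (blocks).* Let $\tau_0:=0$, $\tau_{j+1}:=\tau_j+\lceil(\tau_j+1)^\kappa\rceil$, and
$$I_j:=\{\tau_j,\dots,\tau_{j+1}-1\},\qquad b_j:=(\tau_{j+1}+1)^{-\beta},\qquad\varrho_j:=\rho_{\tau_{j+1}}.$$
Then $\tau_{j+1}+1\le2(\tau_j+1)$ and $\frac12\le\sum_{i\in I_j}(i+1)^{-\kappa}\le2$. For $\gamma,s\ge0$,
$$\sum_i(i+1)^{-\kappa-\gamma}\rho_i^{-s}<\infty\iff\sum_j(\tau_{j+1}+1)^{-\gamma}\varrho_j^{-s}<\infty .\tag{3.7}$$
Indeed, $\rho_i\ge\varrho_j$ on $I_j$, so the left sum over $I_j$ is at most $2^{1+\gamma}$ times the $j$-th term on the right. Likewise, $\rho_i\le\varrho_j$ on $I_{j+1}$, so the sum over $I_{j+1}$ is at least $2^{-1-\gamma}$ times that term.

Choose $i_0=\tau_{j_0}$ such that $\eta_i\le\eta_{\max}$ for $i\ge i_0$. Since $D_i\le\bar D$ on $F$, it suffices to treat $i\ge i_0$ and $j\ge j_0$.

*Step 1 (size of the three terms).* We use a form of Chung's lemma [13]. If $0<\gamma\le\max\{1,\beta\}$ and non-negative numbers satisfy $y_{i+1}\le(1-a_i)y_i+c\,a_i(i+1)^{-\gamma}$, then $y_i=O(i^{-\gamma})$. To see this, use (3.6) to choose $\theta\in(0,1)$ with $\gamma/(i+1)\le\theta a_i$ for large $i$. Then $(1-\theta a_i)(i+1)^{-\gamma}\le(i+2)^{-\gamma}$, so the bound $y_i\le M(i+1)^{-\gamma}$ passes from $i$ to $i+1$ whenever $M\ge c/(1-\theta)$.

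Applying this to (3.1), with Minkowski's inequality, and to (3.3) gives
$$T_i\le c(i+1)^{-1},\qquad\|Y_i\|_{L^p}\le c(i+1)^{-\beta},\qquad\mathbb EN_i\le c(i+1)^{-\kappa}.\tag{3.8}$$
Let $Y_j^*$ and $N_j^*$ be the maxima of $Y_i$ and $N_i$ over $I_j$. We have $Y_j^*\le Y_{\tau_j}+\Gamma\sum_{k\in I_j}a_k\|\Delta_k\|\mathbf 1_{F_k}$. Together with (3.4) and (3.8), this yields
$$\|Y_j^*\|_{L^p}\le c\,b_j,\qquad\mathbb P(N_j^*>t)\le c(\tau_{j+1}+1)^{-\kappa}/t .\tag{3.9}$$

*Part I (expectation).* For $\lambda>0$, define
$$h_j:=\lambda(\varrho_j/b_j^p)^{1/(2-p)},\qquad E:=F\cap\{Y_j^*\le h_j\text{ for all }j\ge j_0\}.$$
By Markov's inequality and (3.9),
$$\mathbb P(F\setminus E)\le c\sum_j(b_j/h_j)^p=c\lambda^{-p}\sum_j(b_j^2/\varrho_j)^{p/(2-p)}.$$
The series converges by (M$_\kappa$) and (3.7), so the right side is at most $\delta$ for $\lambda=(c'/\delta)^{1/p}$ with a suitable constant $c'$. For $i\in I_j$,
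$$\mathbb E[Y_i^2\mathbf 1_E]\le h_j^{2-p}\,\mathbb E[(Y_j^*)^p]\le c\lambda^{2-p}\varrho_j\le c\,\delta^{1-2/p}\rho_i .$$
Also $T_i^2+\mathbb EN_i\le c(i+1)^{-\kappa}\le c\rho_i$. Since $D_i\le3(T_i^2+Y_i^2+N_i)$ on $F$ by (3.2), and $\delta^{1-2/p}\ge1$, item 1 follows.

*Part II (almost sure rate).* By (A$_\kappa$), (3.7) and (3.9), $\mathbb E\sum_j(Y_j^*/\sqrt{\varrho_j})^p<\infty$. Hence $(Y_j^*)^2=o(\varrho_j)$ almost surely. In the same way, $\sum_j(\tau_{j+1}+1)^{-\kappa}/\varrho_j<\infty$. This gives $T_i^2=o(\rho_i)$, and also $\sum_j\mathbb P(N_j^*>t\varrho_j)<\infty$ for every $t>0$. By the Borel–Cantelli lemma, $N_j^*=o(\varrho_j)$ almost surely. Item 2 follows from (3.2) and $\rho_i\ge\varrho_j$ on $I_j$. ∎

The constants can be made explicit for the step sizes
$$\eta_i=\frac{8\mu}{i+m+1},\qquad m\ge\max\{8,16\mu\Lambda\}.\tag{3.10}$$

**Theorem 3.6.** Let Assumptions 2.1 and 3.1 hold with $p=1$ and $\beta\in(0,1)$, and use (3.10). For all $\epsilon>0$ and $\delta\in(0,1)$, there is an event $E\subseteq F$ with $\mathbb P(F\setminus E)\le\delta$ such that, for all $i\ge0$,
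$$\mathbb E[D_i\mathbf 1_E]\le3D_0\Big(\frac m{i+m}\Big)^4+\frac{12\Gamma^2\sigma^2}{i+m}+\frac{12\Gamma^2\Delta_0^2}{(1-\beta)\delta}\Big(\frac1{1-\beta}+\frac1\epsilon\Big)\frac{\log^{1+\epsilon}(e+ei/m)}{(i+m)^{2\beta}} .$$

### 3.3. Lower Bounds

A *first-order algorithm* chooses a query $X_i$ and an output $\hat X_i$ as measurable functions of $\hat g_0,\dots,\hat g_{i-1}$ and an independent random seed. It may know all constants in the assumptions. Here $D_i:=D(\hat X_i)$, and SGD has $\hat X_i=X_i$.

We consider $f(x)=(x-x^*)^2/(4\mu)$ on $\mathbb R$, which satisfies Assumption 2.1 at every level, and two ways in which a rate can fail:
$$\limsup_i\mathbb E[D_i\mathbf 1_E]/\rho_i=\infty\quad\text{for every event }E\text{ with }\mathbb P(E)>0,\tag{3.11}$$
$$\limsup_iD_i/\rho_i=\infty\quad\text{almost surely}.\tag{3.12}$$

**Theorem 3.7.** Let $p\in[1,2)$ and $\mu,\sigma,\Delta_0,\beta>0$, and let $\rho$ be a rate. Each statement below holds for some oracle that satisfies Assumption 3.1 and has a uniformly bounded bias. The errors of this oracle depend neither on $x^*$ nor on the queries.

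1. Consider SGD with (3.6) and $\eta_i\le\mu$. If (M$_\kappa$) fails, then (3.11) holds. If (A$_\kappa$) fails, then (3.12) holds.
2. If (M$_1$) fails, then every first-order algorithm satisfies (3.11) for Lebesgue-almost every $x^*$. If $\beta\le\frac12$ and (A$_1$) fails, the same is true of (3.12).

Because their bias and variance are bounded, these oracles also have a bounded conditional second moment on sublevel sets, as [1] requires. We record three consequences for $p=1$.

1. *SGD is optimal.* A rate can be guaranteed in expectation on an event of prescribed probability by some algorithm if and only if
$$\inf_{i\ge1} i\rho_i>0\qquad\text{and}\qquad\sum_{i\ge1}\frac1{i^{1+2\beta}\rho_i}<\infty .$$
A single SGD schedule attains all these rates. Averaging, momentum and clipping cannot enlarge the set.

2. *The threshold is $\beta=\frac12$.* For $\beta>\frac12$, the unbiased rate $1/i$ is attained. For $\beta\le\frac12$, the rate $i^{-2\beta}\log^si$ can be guaranteed in expectation exactly when $s>1$, and almost surely exactly when $s>2$.

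3. *Passing from $F$ to $E$ is necessary.* Take $f(x)=x^2/2$, $r=\infty$, $X_0=0$, $\eta_k\le\frac12$ and $\hat g_k=X_k-d\,\mathbf 1_{\{U\le\bar\Delta_k/d\}}$, where $d>0$ and $U$ is uniform on $[0,1]$ and $\mathcal F_0$-measurable. Then $0\le X_i\le d$, and $X_i\ge\eta_0d$ on $\{U\le\bar\Delta_i/d\}$ for $i\ge1$. For small fixed $d$, we get $\mathbb P(F)=1$ and $\mathbb ED_i\ge c\,i^{-\beta}$. So the bias term in [1] is sharp on $F$ itself, but it is caused by trajectories of arbitrarily small total probability. The factor $1/\delta$ is also needed: for fixed $i\ge1$, $\delta\le\frac12$ and $d=\bar\Delta_i/(2\delta)$, every event with $\mathbb P(E)\ge1-\delta$ has $\mathbb E[D_i\mathbf 1_E]\ge\eta_0^2\bar\Delta_i^2/(8\delta)$.

## 4. Application to Policy Gradient for the LQR

### 4.1. Problem Setup

Consider $x_{t+1}=Ax_t+Bu_t+w_t$ with independent $x_0\sim\mathcal N(0,\Sigma_0)$ and $w_t\sim\mathcal N(0,\Sigma_w)$, where $\Sigma_w\succ0$. For weights $Q,R\succ0$, put $A_K:=A+BK$ and $Q_K:=Q+K^\top RK$. The average cost of a stabilizing gain is $C(K)=\operatorname{Tr}(Q_K\Sigma_K)$, where $\Sigma_K=A_K\Sigma_KA_K^\top+\Sigma_w$. Other gains have infinite cost.

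Fix a stabilizing $K_0$ and $J_0>C(K_0)$. Let $K^*$ be the optimal gain, $\theta:=[A,B]$, and $\nabla C(K;\hat\theta)$ the gradient of the cost of a model $\hat\theta$. We use three known facts.

- **(P1)** $\mathcal S(J_0)$ is compact, and $C$ is infinitely differentiable and gradient dominated on the open set of stabilizing gains [2, 14]. Hence Assumption 2.1 holds.
- **(P2)** There are $p_\theta,p_0>0$ such that, for $K\in\mathcal S(J_0)$ and $\|\hat\theta-\theta\|\le p_\theta$, the gradient $\nabla C(K;\hat\theta)$ exists and $\|\nabla C(K;\hat\theta)-\nabla C(K)\|\le p_0\|\hat\theta-\theta\|$ [1, Lemma 4.5].
- **(P3)** There are $\varepsilon_K,\chi>0$ and $\gamma\in(0,1)$ such that $\|A_{\bar K_{t-1}}\cdots A_{\bar K_s}\|\le\chi\gamma^{t-s}$ for all $t\ge s$, whenever all $\bar K_t\in\mathcal S(J_0)$ and $\|\bar K_{t+1}-\bar K_t\|\le\varepsilon_K$ [1, proof of Lemma 4.7, following 15]. We call such gains *slowly varying*.

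Constants in this section may depend on the problem data, $K_0$ and $J_0$.

### 4.2. Indirect and Direct Gradient Oracles

**Indirect oracle.** The input is $u_t=\bar K_tx_t+e_t$, with independent dithering $e_t\sim\mathcal N(0,\Sigma_e)$, $\Sigma_e\succ0$. Define
$$d_t:=[x_t^\top,u_t^\top]^\top,\qquad H_n:=\sum_{t<n}d_td_t^\top,\qquad M_n:=\sum_{t<n}w_td_t^\top .$$
Algorithm 1 of [1] first collects $t_0$ samples under $K_0$. At iteration $i$, it forms the least-squares estimate $\hat\theta_i$, whose error is $M_{t_0+i}H_{t_0+i}^{-1}$, and sets $K_{i+1}=K_i-\eta_i\nabla C(K_i;\hat\theta_i)$. It then collects one sample with $\bar K_{t_0+i}=K_0$ (off-policy) or $\bar K_{t_0+i}=K_{i+1}$ (on-policy). Let $\mathcal G_t:=\sigma(x_0,w_s,e_s:s<t)$.

**Lemma 4.1 (Excitation).** There are $\alpha,c>0$ such that, for all $\{\mathcal G_t\}$-adapted gains that are almost surely slowly varying, all $n,t_0\ge1$ and all $\vartheta>0$,
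$$\mathbb P(\exists n\ge t_0:H_n\not\succeq\alpha nI)\le\frac c{t_0},\qquad\mathbb E\|M_n\|^2\le cn,\qquad\mathbb P(\exists n\ge t_0:\|M_n\|>\vartheta n)\le\frac c{\vartheta^2t_0}.$$

The first bound supplies the excitation property assumed in [1], including for on-policy data. Asymptotic results on excitation by dithering are classical [16]. Here we need a finite-time bound that is uniform over the gains.

**Direct oracle.** Algorithm 2 of [1] draws $U_1,\dots,U_n$ independently and uniformly from the sphere of radius $v$ in $\mathbb R^{n_u\times n_x}$. For each $k$, it runs a fresh rollout of length $\ell$ under $K+U_k$ and records the average stage cost $\hat C_k$. It returns $\hat g=\frac{n_xn_u}{nv^2}\sum_k\hat C_kU_k$.

**Lemma 4.2.** There are $v_0,c>0$ such that, for $K\in\mathcal S(J_0)$ and $0<v\le v_0$,
$$\|\mathbb E\hat g-\nabla C(K)\|\le c\,(v^2+1/\ell),\qquad\mathbb E\|\hat g-\mathbb E\hat g\|^2\le c/(nv^2).$$

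The corresponding bias bound in [1] is $O(v+1/(v\ell))$.

### 4.3. Closed-Loop Guarantees

Both oracles admit mean-square bias bounds. Lemma 3.3 therefore applies with $p=2$, and no logarithm appears.

**Theorem 4.3.** Use the step sizes (3.10).

1. For every sufficiently large $m$, there is $c>0$ with the following property. For all $\delta\in(0,1)$ and $t_0\ge c/\delta$, the indirect method, off-policy or on-policy, is well defined on an event $E$ with $\mathbb P(E)\ge1-\delta$, and
$$\mathbb E[(C(K_i)-C(K^*))\mathbf 1_E]\le2\big(C(K_0)-C(K^*)\big)\Big(\frac m{i+m}\Big)^4+\frac c{t_0+i}\qquad\text{for all }i\ge0 .$$
2. Run the direct method with $v_i=v_0(i+1)^{-1/4}$ and $\ell_i=n_i=\lceil\sqrt{i+1}\rceil$. For every $\delta\in(0,1)$ and all sufficiently large $m$, we have $\mathbb P(F)\ge1-\delta$ and $\mathbb E[(C(K_i)-C(K^*))\mathbf 1_F]=O(1/i)$.

### 4.4. Comparison of the Estimators

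After $i$ iterations, the indirect method has used $s=t_0+i$ samples and the direct method $s=O(i^2)$. Their gaps are thus $O(s^{-1})$ and $O(s^{-1/2})$, against $O(s^{-1/2})$ and $O(s^{-1/6})$ in [1]. The first matches the order of certainty equivalence [3]. The second improves the analysis of this particular estimator, but remains slower than the method of [4].

## 5. Conclusion

A bias that decays only in mean slows SGD by its square, up to a factor determined exactly by a series test, and no first-order method can do better. Two questions remain open here. We have not optimized the dependence on the condition number $\mu\Lambda$. Also, for $\beta>\frac12$, our almost sure lower bound concerns SGD only.

## Appendix A. Proofs in Section 3

### A.1. Proof of Lemma 3.2

Write $D:=D(X)$. The descent inequality in Assumption 2.1 holds with $\Lambda$ in place of $L$. If $\|G\|>\Lambda r$, the step $u=-rG/\|G\|$ would give
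$$0\le D-r\|G\|+\Lambda r^2/2<D-\Lambda r^2/2\le0 .$$
So $\|G\|\le\Lambda r$, and the step $u=-G/\Lambda$ gives $\|G\|^2\le2\Lambda D$. Hence $z_X$ is well defined, and
$$\|z_X(u)\|^2=D+\langle G,u\rangle+\Lambda\|u\|^2\ge D-\frac{\|G\|^2}{2\Lambda}+\frac\Lambda2\|u\|^2\ge\frac\Lambda2\|u\|^2 .$$
For $\|u\|\le r$, item 1 follows from the equality and the descent inequality. For $\|u\|>r$, it follows from $\Lambda r^2/2\ge\bar D$. For $\eta\le\eta_{\max}$,
$$\|z_X(-\eta G)\|^2\le D-\tfrac\eta2\|G\|^2\le\big(1-\tfrac\eta{2\mu}\big)D\le\big(1-\tfrac\eta{4\mu}\big)^2D.\qquad∎$$

### A.2. Proof of Lemma 3.3

Set $N_{i+1}:=0$ outside $F_i$, and on $F_i$ set
$$N_{i+1}:=\big(\|z_{X_i}(-\eta_i\hat g_i)\|-T_{i+1}-Y_{i+1}\big)_+^2 .$$
Inequality (3.2) holds at $i_0$ by the choice of $T_{i_0}$, and at later indices by Lemma 3.2(1). On $F_i\setminus F_{i+1}$, the step is either longer than $r$, or at most $r$ and ends outside $\mathcal S(J_0)$. In both cases $\|z_{X_i}(-\eta_i\hat g_i)\|^2>\bar D$, which gives the last claim.

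To prove (3.3), work on $F_i$ and let $\bar z:=z_{X_i}(-\eta_i(\nabla f(X_i)+\Delta_i))$. By the triangle inequality, Lemma 3.2(2) and (3.2),
$$\|\bar z\|\le(1-a_i)\sqrt{D_i}+\Gamma a_i\|\Delta_i\|\le T_{i+1}+Y_{i+1}+(1-a_i)\sqrt{N_i}.$$
Let $\pi$ be the projection of $\bar z$ onto the centered ball of radius $T_{i+1}+Y_{i+1}$. Then $\bar z-\pi$ is $\mathcal F_i$-measurable and has norm at most $(1-a_i)\sqrt{N_i}$.

Now $N_{i+1}$ is the squared distance from $z_{X_i}(-\eta_i\hat g_i)=\bar z-(\Gamma a_iW_i,0)$ to this ball. Therefore
$$N_{i+1}\le\|\bar z-\pi-(\Gamma a_iW_i,0)\|^2 .$$
The cross term has conditional mean zero, and (3.3) follows. ∎

### A.3. Proof of Lemma 3.4

Since $T_i\le\sqrt{D_0}$, the last claim of Lemma 3.3 gives
$$F^c\subseteq\{\sup_iN_i>\omega^2\}\cup\{\sup_iY_i>\omega\}.$$
The first event is controlled by (3.4) with $k=0$. For the second, convexity gives $Y_{i+1}^p\le Y_i^p+a_i\Gamma^p\|\Delta_i\|^p\mathbf 1_{F_i}$. Thus $\mathbb E\sup_iY_i^p\le\sum_ia_i(\Gamma\bar\Delta_i)^p$, and Markov's inequality yields (3.5). Under the additional hypotheses, $N_i=0$ almost surely and $Y_i\le\omega$ for all $i$. ∎

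### A.4. Proof of Theorem 3.6

Under (3.10), $\eta_i\le\eta_{\max}$ and $a_i=2/(i+m+1)$. Hence
$$\Pi_{i,k}:=\prod_{l=k}^{i-1}(1-a_l)=\frac{(k+m-1)(k+m)}{(i+m-1)(i+m)},\qquad\Pi_{i,k+1}a_k\le\frac2{i+m}\quad(k<i).$$
Unrolling (3.1) and (3.3) gives, for any $p\in[1,2]$ and any sequence $\{\bar\Delta_k\}$,
$$T_i^2\le D_0\Big(\frac m{i+m}\Big)^4,\qquad\|Y_i\|_{L^p}\le\frac{2\Gamma}{i+m}\sum_{k<i}\bar\Delta_k,\qquad\mathbb EN_i\le\frac{4\Gamma^2\sigma^2}{i+m}.\tag{A.1}$$
In the present case, $\mathbb EY_i\le\frac{2\Gamma\Delta_0}{1-\beta}(i+m)^{-\beta}$. Let
$$h_i:=\lambda\,\frac{\log^{1+\epsilon}(e+ei/m)}{(i+m)^{\beta}},\qquad\lambda:=\frac{2\Gamma\Delta_0}\delta\Big(\frac1{1-\beta}+\frac1\epsilon\Big),$$
and $E:=F\cap\{Y_i\le h_i\text{ for all }i\}$. Since $h_{i+1}\ge(1-a_i)h_i$, we have
$$\frac{Y_{i+1}}{h_{i+1}}\le\frac{Y_i}{h_i}+\frac{a_i\Gamma\|\Delta_i\|\mathbf 1_{F_i}}{h_{i+1}}.$$
Sum this inequality, take expectations, and compare the decreasing summands with an integral:
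$$\mathbb E\sup_i\frac{Y_i}{h_i}\le\frac{2\Gamma\Delta_0}\lambda\sum_{n\ge1}\frac{n^{-\beta}(n+m)^{\beta-1}}{\log^{1+\epsilon}(e+en/m)}\le\frac{2\Gamma\Delta_0}\lambda\int_0^\infty\frac{t^{-\beta}(1+t)^{\beta-1}}{\log^{1+\epsilon}(e+et)}\,dt\le\delta .$$
The last step bounds the integrand by $t^{-\beta}$ on $(0,1)$ and by $t^{-1}(1+\log t)^{-1-\epsilon}$ on $[1,\infty)$. So $\mathbb P(F\setminus E)\le\delta$. Finally, (3.2) gives $\mathbb E[D_i\mathbf 1_E]\le3(T_i^2+\mathbb EN_i+h_i\mathbb EY_i)$, which is the stated bound. ∎

### A.5. Proof of Theorem 3.7

Multiplying $f$ and the oracle by $2\mu$ and dividing the step sizes by $2\mu$ leaves the iterates unchanged. So assume $\mu=\frac12$ and $\nabla f(x)=x-x^*$. For SGD, translate so that $x^*=0$. We use the blocks from the proof of Theorem 3.5, with $\kappa=1$ for item 2.

Steps 1–4 treat a divergent bias series, and Step 5 treats a failing noise condition. If $\kappa=1$ and $\beta\le\frac12$, a failure of (A$_1$) is always of the first kind. Indeed, $\sum_j(b_j^2/\varrho_j)^{p/2}<\infty$ implies $\sum_j(\tau_{j+1}+1)^{-1}/\varrho_j\le\sum_jb_j^2/\varrho_j<\infty$, and (3.7) applies.

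*Step 1 (rare shifts).* Put $t_j:=(b_j^2/\varrho_j)^{p/(2-p)}$ in case (M) and $t_j:=(b_j^2/\varrho_j)^{p/2}$ in case (A). By (3.7), $\sum_jt_j=\infty$. Define
$$q_j:=\frac{\min\{t_j,1\}}{1+\sum_{k\le j}\min\{t_k,1\}}.\tag{A.2}$$
Then $q_j\to0$ and $t_j/q_j\to\infty$, while $\sum_jq_j=\infty$ by the Abel–Dini theorem.

Fix $\theta\in(0,1)$ with $\kappa+p\theta\beta>1$, and let $\mathcal J:=\{j:q_j\ge b_j^{p\theta}\}$. Since $\sum_jb_j^{p\theta}<\infty$ by (3.7), we still have $\sum_{j\in\mathcal J}q_j=\infty$. With $\epsilon:=\Delta_0(1-2^{-\beta})$, set
$$d_j:=\epsilon\,b_jq_j^{-1/p}\le\epsilon\,b_j^{1-\theta},\qquad j\in\mathcal J.$$
Let $\{\zeta_j\}$ be independent and $\mathcal F_0$-measurable. For $j\in\mathcal J$, let $\zeta_j=\pm d_j$ with probability $q_j/2$ each, and $\zeta_j=0$ otherwise. For $j\notin\mathcal J$, let $\zeta_j=0$. Then $\|\zeta_j\|_{L^p}\le\epsilon b_j$, and along $\mathcal J$,
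$$\frac{q_jd_j^2}{\varrho_j}=\epsilon^2\Big(\frac{t_j}{q_j}\Big)^{\frac{2-p}p}\to\infty\ \text{ in case (M)},\qquad\frac{d_j^2}{\varrho_j}=\epsilon^2\Big(\frac{t_j}{q_j}\Big)^{\frac2p}\to\infty\ \text{ in case (A)}.\tag{A.3}$$

Let $\mathcal J_n:=\mathcal J\cap[0,n]$ and $S_n:=\sum_{j\in\mathcal J_n}q_j$. As $S_n\to\infty$ and $q_j\to0$, we can fix an infinite set $\mathcal N$ of integers with
$$\sum_{n\in\mathcal N}\Big(S_n^{-1/2}+S_n^{-1}\sum_{j\in\mathcal J_n}q_j^2\Big)<\infty.\tag{A.4}$$
Suppose that each $\xi_j$ is a real measurable function of $\zeta_0,\dots,\zeta_{j-1}$ and the seed. Let $G_j:=\{\zeta_j=d_j\operatorname{sgn}\xi_j\}$ for $j\in\mathcal J$, where $\operatorname{sgn}0:=1$. The variables $\mathbf 1_{G_j}-q_j/2$ are martingale differences with variance at most $q_j$. Hence $\mathbb E|S_n^{-1}\sum_{j\in\mathcal J_n}\mathbf 1_{G_j}-\frac12|\le S_n^{-1/2}$, and (A.4) gives
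$$S_n^{-1}\sum_{j\in\mathcal J_n}\mathbf 1_{G_j}\to\tfrac12\quad\text{almost surely along }\mathcal N.\tag{A.5}$$

*Step 2 (a pathwise criterion).* It suffices to show that, for some $c_*>0$,
$$\liminf_{n\in\mathcal N}\ S_n^{-1}\,\#\{j\in\mathcal J_n:D_{\tau_{j+1}}\ge c_*d_j^2\}\ge\tfrac12\quad\text{almost surely}.\tag{A.6}$$
In case (A), (A.6) provides infinitely many such $j$, and (A.3) gives (3.12). In case (M), (A.3) and (A.6) imply that, for every fixed $j_1$,
$$V_n:=S_n^{-1}\sum_{j\in\mathcal J_n,\ j\ge j_1}q_j\frac{D_{\tau_{j+1}}}{\varrho_j}\to\infty\quad\text{almost surely along }\mathcal N .$$
If (3.11) failed for an event $E$ with $\mathbb P(E)>0$, then $\mathbb E[V_n\mathbf 1_E]$ would be bounded in $n$ for large $j_1$. This contradicts Fatou's lemma.

*Step 3 (SGD).* Let $\hat g_i:=X_i-\zeta_j$ for $i\in I_j$. The bias is uniformly bounded, and its $L^p$ norm is at most $\epsilon b_j\le\bar\Delta_i$. We have $X_{\tau_{j+1}}=(1-c_j)X_{\tau_j}+c_j\zeta_j$, where
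$$c_j:=1-\prod_{i\in I_j}(1-\eta_i)\in[1-e^{-\underline\eta/2},1].$$
With $\xi_j:=X_{\tau_j}$, it follows that $|X_{\tau_{j+1}}|\ge c_jd_j$ on $G_j$. So (A.5) gives (A.6).

*Step 4 (all algorithms).* Now $b_j=2^{-\beta(j+1)}$. The tails $Z_j:=\sum_{k\ge j}\zeta_k$ are therefore uniformly bounded, and $\|Z_j\|_{L^p}\le\Delta_0b_j$. Thus
$$\hat g_i:=X_i-x^*-Z_j,\qquad i\in I_j,$$
is an admissible oracle. It conceals the shift $\zeta_j$ until block $j$ is over, as we now show.

First fix $y\in\mathbb R$ and run the algorithm with the random minimizer $x^*=y-Z_0$. Then $\hat g_i=X_i-y+\sum_{k<j}\zeta_k$ for $i\in I_j$. Consequently,
$$\xi_j:=\hat X_{\tau_{j+1}}-y+\sum_{k<j}\zeta_k$$
depends only on $\zeta_0,\dots,\zeta_{j-1}$ and the seed, and
$$\hat X_{\tau_{j+1}}-x^*=\xi_j+\zeta_j+Z_{j+1}.$$
For $j\in\mathcal J$, let $G_j':=\{\zeta_j\ne0,\ |Z_{j+1}|>d_j/2\}$. By independence and Markov's inequality,
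$$\mathbb P(G_j')\le q_j(2\Delta_0b_j/d_j)^p=c\,q_j^2 .$$
By (A.4), $S_n^{-1}\sum_{j\in\mathcal J_n}\mathbf 1_{G_j'}\to0$ almost surely along $\mathcal N$. On $G_j\setminus G_j'$, we have $|\hat X_{\tau_{j+1}}-x^*|\ge d_j/2$. With (A.5), this proves (A.6) with $c_*=1/8$.

To pass to deterministic minimizers, let $\varpi$ collect $\{\zeta_j\}$ and the seed. Let $\mathcal B$ be the measurable set of pairs $(x^*,\varpi)$ at which the inequality in (A.6) fails. We have shown that $\mathbb P((y-Z_0,\varpi)\in\mathcal B)=0$ for every $y$. By Fubini's theorem and the translation invariance of Lebesgue measure,
$$\int_{\mathbb R}\mathbb P((x^*,\varpi)\in\mathcal B)\,dx^*=\mathbb E\int_{\mathbb R}\mathbf 1_{\mathcal B}(y-Z_0,\varpi)\,dy=0 .$$
Hence (A.6) holds for almost every fixed $x^*$.

*Step 5 (noise conditions).* Here $\Delta_i=0$. These arguments are standard and are included for completeness.

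(a) Suppose that $\inf_i(i+1)^\kappa\rho_i=0$, and run SGD with i.i.d. $W_i\sim\mathcal N(0,\sigma^2)$. Then $X_i$ is Gaussian, and its variance satisfies $v_{i+1}\ge(1-2\eta_i)v_i+\eta_i^2\sigma^2$. By induction, $v_i\ge c(i+1)^{-\kappa}$ for $i\ge1$, with $c=\min\{v_1,\underline\eta\sigma^2/2\}$. Since $\mathbb P(|X_i|\le t\sqrt{v_i})\le t$, the choice $t=\mathbb P(E)/2$ gives $\mathbb E[D_i\mathbf 1_E]\ge\mathbb P(E)^3v_i/16$. This proves (3.11).

(b) Suppose that $\sum_i\eta_i^2/\rho_i=\infty$. Define $q_i$ by (A.2) with $t_i:=\eta_i^2/\rho_i$. Run SGD with independent $W_i$, equal to $\pm\sigma q_i^{-1/2}$ with probability $q_i/2$ each and to zero otherwise. Almost surely, $W_i\neq0$ infinitely often, and $\eta_i^2W_i^2/\rho_i\to\infty$ along those indices. Since $\eta_i|W_i|\le|X_i|+|X_{i+1}|$ and $\rho_{i+1}\le\rho_i$, (3.12) follows.

(c) Suppose that $\inf_i(i+1)\rho_i=0$, and run any algorithm with the noise of (a). We average over $x^*$, as in the classical treatment of superefficiency [17]. Given the seed, $\hat X_i$ is a function of the observations $X_k-\hat g_k$, $k<i$, which are i.i.d. $\mathcal N(x^*,\sigma^2)$. Let $\phi_{x^*}$ be their joint density. Factoring it through the sample mean gives, for $M,t>0$,
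$$\int_{-M}^M\mathbb P_{x^*}(|\hat X_i-x^*|\le t)\,dx^*\le2t\int_{\mathbb R^i}\sup_{|x^*|\le M}\phi_{x^*}(o)\,do=2t\Big(1+\frac{2M\sqrt i}{\sigma\sqrt{2\pi}}\Big).$$
Choose increasing indices $i_k$ with $(i_k+1)\rho_{i_k}\le4^{-k}$, and take $t=k\sqrt{\rho_{i_k}}$. The resulting bounds are summable in $k$ for every $M$. By the Borel–Cantelli lemma, for almost every $x^*$ we have $D_{i_k}/\rho_{i_k}\to\infty$ almost surely. Fatou's lemma gives (3.11). ∎

## Appendix B. Proofs in Section 4

### B.1. Proof of Lemma 4.1

*Step 1 (bounds on the data).* By (P3),
$$\|x_t\|\le\chi\gamma^t\|x_0\|+\chi\sum_{s<t}\gamma^{t-1-s}\|Be_s+w_s\|.$$
The gains are bounded. Minkowski's inequality and Young's convolution inequality therefore give
$$\sup_t\mathbb E\|d_t\|^2\le c,\qquad\sum_{t<n}\|u_t\|^2\le c\Big(\|x_0\|^2+\sum_{t<n}(\|w_t\|^2+\|e_t\|^2)\Big).\tag{B.1}$$

Call a sequence $\{\mathcal E_n\}$ *negligible* if $\mathbb P(\exists n\ge t_0:\|\mathcal E_n\|>\vartheta n)\le c/(\vartheta^2t_0)$ for all $\vartheta$ and $t_0$, with $c$ independent of the gains. A martingale with $\mathbb E\|\mathcal E_n\|^2\le cn$ is negligible: apply Doob's inequality on each interval $[2^kt_0,2^{k+1}t_0)$ and sum over $k$. A fixed square-integrable variable is negligible, and so is a finite sum of negligible sequences.

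Since $w_t$ is independent of $(\mathcal G_t,e_t)$, (B.1) shows that $M_n$ is such a martingale. This proves both claims about $M_n$.

*Step 2 (three inequalities).* There are $c_1>0$ and negligible sequences $\mathcal E_n,\mathcal E_n',\mathcal E_n''$ with
$$\sum_{t<n}\|u_t\|^2\le c_1n+\mathcal E_n,\qquad\sum_{t<n}x_tx_t^\top\succeq n\Sigma_w+\mathcal E_n',\qquad H_n\succeq n\operatorname{diag}(0,\Sigma_e)+\mathcal E_n''.$$
The first follows by centering the sum in (B.1). For the second, use
$$x_{t+1}x_{t+1}^\top\succeq w_tw_t^\top+\theta d_tw_t^\top+w_td_t^\top\theta^\top .$$
The right side is $\Sigma_w$ plus a martingale difference with bounded second moment, and we sum over $t<n-1$. For the third, write $d_t$ as a $\mathcal G_t$-measurable vector plus $[0,e_t^\top]^\top$ and expand in the same way.

*Step 3 (smallest eigenvalue).* Let $\lambda>0$ be a lower bound on the eigenvalues of $\Sigma_w$ and $\Sigma_e$. Choose $s\in(0,\frac12]$ with $s\sqrt{2c_1}\le\frac14\sqrt{\lambda/2}$, and let $\vartheta:=\min\{c_1,\lambda s^2/2\}$. With probability at least $1-c/t_0$, the three errors have norm at most $\vartheta n$ for all $n\ge t_0$.

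On this event, let $y=(y_1,y_2)$ be a unit vector, split into its state and input parts. If $\|y_2\|>s$, the third inequality gives $y^\top H_ny\ge n\lambda s^2/2$. Otherwise $\|y_1\|\ge\frac12$, and the first two inequalities give
$$\sqrt{y^\top H_ny/n}\ge\sqrt{\lambda/2}\,\|y_1\|-\sqrt{2c_1}\,\|y_2\|\ge\tfrac14\sqrt{\lambda/2}.$$
Take $\alpha:=\min\{\lambda s^2/2,\lambda/32\}$. ∎

### B.2. Proof of Lemma 4.2

Choose $v_0$ so that the closed $v_0$-neighborhood $\mathcal K$ of $\mathcal S(J_0)$ contains only stabilizing gains. By compactness, $\|A_K^t\|\le c\gamma_0^t$ on $\mathcal K$ for some $\gamma_0\in(0,1)$. The expected average cost of a rollout is
$$C_\ell(K)=C(K)+\frac1\ell\sum_{t<\ell}\operatorname{Tr}\big(Q_KA_K^t(\Sigma_0-\Sigma_K)(A_K^t)^\top\big).$$
By the product rule, the gradient of the $t$-th summand has norm at most $c(t+1)\gamma_0^{2t}$ on $\mathcal K$. Hence $\|\nabla C_\ell-\nabla C\|\le c/\ell$ there.

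The smoothing identity of [18] gives $\mathbb E\hat g=\mathbb E\nabla C_\ell(K+V)$, with $V$ uniform on the ball of radius $v$. Since $\mathbb EV=0$ and the third derivatives of $C$ are bounded on $\mathcal K$, Taylor's formula gives $\|\mathbb E\nabla C(K+V)-\nabla C(K)\|\le cv^2$. This proves the bias bound.

Given $U_k$, the states are centered Gaussian with uniformly bounded covariance, so $\mathbb E\hat C_k^2\le c$. The variance bound follows from $\|U_k\|=v$ and the independence of the rollouts. ∎

### B.3. Proof of Theorem 4.3

*Indirect method.* We borrow from [1] the device of an auxiliary closed loop driven by the same noise. Let $\vartheta:=\min\{p_\theta,\omega/(\Gamma p_0)\}$, with $\omega$ as in Lemma 3.4. Along the auxiliary loop, with $n=t_0+i$, let
$$G_i:=\{H_n\succeq\alpha nI,\ \|M_n\|\le\alpha\vartheta n\}.$$
If $K_i\in\mathcal S(J_0)$, this loop uses the estimated gradient on $G_i$ and the exact gradient on $G_i^c$. If $K_i\notin\mathcal S(J_0)$, it does not move.

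With $\mathcal F_i:=\mathcal G_{t_0+i}$, the auxiliary oracle has $\sigma=0$. By (P2), on $\{K_i\in\mathcal S(J_0)\}$,
$$\|\Delta_i\|\le p_0\min\{\vartheta,\|M_n\|/(\alpha n)\}\le\omega/\Gamma .$$
Lemma 3.4 gives $\mathbb P(F)=1$. The update directions are bounded by $\max_{\mathcal S(J_0)}\|\nabla C\|+p_0\vartheta$. So the gains are almost surely slowly varying once $m$ is large, regardless of $t_0$.

Lemma 4.1 now applies. It shows that $E:=F\cap\bigcap_iG_i$ has probability at least $1-c/t_0$, and that Assumption 3.1 holds with $p=2$ and $\bar\Delta_i=c(t_0+i)^{-1/2}$. Since $(t_0+k)/(t_0+i)\ge(k+1)/(i+1)$ for $k\le i$,
$$\sum_{k<i}(t_0+k)^{-1/2}\le\frac{2(i+1)}{\sqrt{t_0+i}}.$$
By (A.1), $\mathbb EY_i^2\le c/(t_0+i)$ and $N_i=0$ almost surely. Thus $\mathbb ED_i\le2T_i^2+2\mathbb EY_i^2$ satisfies the stated bound for the auxiliary loop. On $E$, induction over $i$ shows that this loop and the algorithm produce the same data and the same gains. This proves item 1.

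*Direct method.* The rollouts at each iteration are independent of the past, so Lemma 4.2 applies conditionally. It gives Assumption 3.1 with $p=2$, $\bar\Delta_i=c(i+1)^{-1/2}$ and a constant $\sigma$. The right side of (3.5) tends to zero as $m\to\infty$. By (3.2) and (A.1),
$$\mathbb E[D_i\mathbf 1_F]\le3(T_i^2+\mathbb EY_i^2+\mathbb EN_i)=O(1/i).\qquad∎$$
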